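# Fast-Forwarding Metastable Diffusions: Backward Kolmogorov Transport in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of sampling a metastable reversible diffusion from eigenpairs of its generator. Backward Kolmogorov transport (BKT) turns the eigenpairs into a velocity field, but this field must be followed up to the relaxation time, which is exponential in the height of the barriers. We prove that polynomially many steps suffice. The spectral hypothesis is that the slow eigenvalues, apart from polynomially many, lie in a bounded number of bands whose endpoints have a polynomial ratio. A band may contain any number of eigenvalues, so that coupled systems with exponentially many wells are included. The proof rests on an estimate of the gradient by the generator in $L^1$, which involves neither the dimension nor the curvature. It implies that the mean length of the particle paths is polylogarithmic in the relaxation time. For potentials with bounded Hessian we then show that a randomised Euler scheme in the arc length of the paths samples the law at time $T$, in total variation, with a number of steps polynomial in $\log T$ and in the dimension. The scheme uses no drift, no density threshold and no velocity bound, and it accepts estimated eigenpairs whose truncation error and relative residuals are inverse polynomial.

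## 1 Introduction

Consider a reversible diffusion that moves among the wells of a potential, and suppose that eigenpairs of its generator have been learned from trajectories. The smallest nonzero eigenvalue $\lambda_1$ is exponentially small in the height of the barriers (Bovier et al., 2005), so that a simulation needs exponentially many steps to reach the invariant law $\pi$. Removing this obstacle is the purpose of transfer operator methods (Schütte et al., 2023). The eigenpairs give expectations at any later time by a formula. We ask whether they also give samples at any later time, at a cost far below that of the simulation.

Xu and Ishikawa (2026) proposed such a sampler, backward Kolmogorov transport (BKT). It evaluates the ratio between the current law and $\pi$ by the eigenfunction expansion, and it moves each particle along the associated heat-flow map (Kim and Milman, 2012). Their error bounds concern exact solutions of the particle equation, and most of their computations use a fixed step up to $T=8/\lambda_1$. The number of steps is then of order $1/\lambda_1$, as for a simulation. The results for interacting spectral samplers (Chewi et al., 2020; Teolis and de Hoop, 2026) are also stated in continuous time, where a rate can be changed by rescaling the velocity. The discrete analysis of probability flows by Chen et al. (2023) concerns an Ornstein-Uhlenbeck process, which has no barrier.

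Other polynomial bounds for multimodal targets use the potential together with further information. Simulated tempering is efficient for mixtures of translates of one strongly log-concave law (Ge et al., 2018). The bounds for umbrella sampling require a collective variable whose level sets mix rapidly (Lee et al., 2026). Under a higher-order spectral gap, Langevin dynamics started from samples of $\pi$ is efficient because no mass has to cross a barrier (Koehler et al., 2024). Some additional information is necessary, since exponentially many evaluations of the potential and its gradient are needed for certain bounded perturbations of a mixture of two Gaussians (Ge et al., 2018).

Our approach is to count the distance that a particle travels. The usual estimates in $L^2(\pi)$ bound it by a multiple of $\lambda_1^{-1/2}$, which is still exponential, and an estimate in $L^1(\pi)$ is needed. For graphs with a large spectral gap, such an estimate underlies electrical routing (Kelner and Maymounkov, 2011). In the presence of slow modes, the closest result is the improved Cheeger inequality of Kwok et al. (2013) and Liu (2014). It finds one level set of the first eigenfunction with isoperimetric ratio $O(k\lambda_1/\sqrt{\lambda_k})$. We need to control all level sets of an arbitrary function, and the factor $k$ is too large when there are $2^d$ wells. Kun (2016) obtained a decomposition into expanders from a gap above an unbounded number of small eigenvalues, in an asymptotic form.

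Three results are proved. First, the gradient of a function is controlled in $L^1(\pi)$ by its image under the generator, up to logarithms, with a constant that depends on the bands of the slow spectrum and not on the number of eigenvalues in them (Theorem 4.1). Second, the paths of the transport have mean length polylogarithmic in $1/\lambda_1$, in every dimension (Theorem 4.2). Third, an explicit discretisation (Algorithm 1) samples the law at time $T$ in a number of steps polynomial in $\log T$ and $d$ (Theorem 4.4). The accuracy required of the eigenpairs is measured by the quantity that appears in the continuous-time bound of Xu and Ishikawa. To our knowledge, this is the first bound on the number of steps of a spectral transport that is polynomial in the barrier height.

As in Xu and Ishikawa (2026), the eigenpairs are an input, and we prove nothing about the cost of estimating them. A step consists of one evaluation of the approximate ratio and of its gradient. With polynomially many retained modes this requires polynomially many evaluations of eigenfunctions. With exponentially many modes the number of steps remains polynomial, but a cheap step requires a compressed representation of the ratio.

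## 2 Setting and notation

The state space is $\mathbb R^d$ or a flat torus of dimension $d$. Let $V$ be smooth, let $\pi=e^{-V}$ be a probability density, and let
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .$$
The operator $L=-\Delta+\nabla V\cdot\nabla$ is self-adjoint on $L^2(\pi)$ with domain $D(L)$, and $P_t=e^{-tL}$. Its spectrum is assumed discrete, $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\varphi_k$.

For a source $\mu_0=\rho_0\pi$ with $\rho_0\in L^2(\pi)$, the law of $X_t$ is $\mu_t=\rho_t\pi$, where
$$\rho_t=P_t\rho_0=\sum_{k\ge0}e^{-\lambda_kt}c_k\varphi_k,\qquad c_k=\mathbb E_{\mu_0}[\varphi_k].$$
The same laws are produced by the flow of $v_t=-\nabla\log\rho_t$. BKT replaces $\rho_t$ in this velocity by
$$\hat\rho_t=1+\sum_{k=1}^re^{-\hat\lambda_kt}\hat c_k\hat\varphi_k,\qquad\hat\lambda_k>0,\quad\hat\varphi_k\in D(L).\tag{1}$$
We regard (1) as fixed. If it is computed from data independent of the particle, the results hold conditionally on these data.

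**Definition 2.1 (Type of the spectrum).** Let $n,m\ge0$ be integers, $\alpha>0$, $0<a_1\le\dots\le a_n\le\alpha$ and $b_i\ge a_i$. Suppose that at most $m$ eigenvalues in $(0,\alpha)$, counted with multiplicity, lie outside the bands $[a_i,b_i]$. The spectrum is then said to have *type* $(\alpha,n,Q)$, where
$$Q=(m+1)\prod_{i=1}^n\frac{b_i}{a_i}.$$

The number $\alpha$ is the rate of relaxation inside the wells, and each band is a time scale of the transitions. No condition is placed on the positions of the bands or on the number of eigenvalues that they contain. Every spectrum has type $(\lambda_{m+1},0,m+1)$ for every $m$, and Section 5 gives a coupled system with $2^d$ wells and type $(1,1,6d)$.

**Notation.** The norms of $L^2(\pi)$ and $L^1(\pi)$ are $\|\cdot\|$ and $\|\cdot\|_1$, and $\|\nu\|_{\rm TV}=\sup_{|f|\le1}\int f\,d\nu$. Vectors and matrices carry the Euclidean and Hilbert-Schmidt norms, written $|\cdot|$. The Fisher information of $\mu=\rho\pi$ is $I(\mu)=4\|\nabla\sqrt\rho\|^2$. The letter $C$ denotes a universal constant that may change from line to line.

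## 3 Transport by arc length

In a double well, a particle drifts slowly for a time of order $1/\lambda_1$ and then crosses the barrier quickly, at a moment that depends on its initial position. We therefore give each particle its own clock, namely the arc length of its path in the variables $(\log t,x)$. Parametrisation by arc length is a classical device of numerical continuation (Keller, 1977).

Let $\beta>0$ satisfy $-\beta I\preceq\nabla^2V\preceq\beta I$. The algorithm is written in the variables $(\beta t,\sqrt\beta x)$, in which $\beta=1$. Let $T\ge e$ and $S=\log T$. Let $\chi(y)=10y^3-15y^4+6y^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right, and set
$$t(s)=\exp\big(S\chi(s/S)\big),\qquad s\in\mathbb R.$$
This is a logarithmic clock that runs from $1$ to $T$ and is at rest outside $[0,S]$. On the space of pairs $z=(s,x)$ define
$$j=\big(\rho_{t(s)},\,-t'(s)\nabla\rho_{t(s)}\big),\qquad\hat j=\big(\hat\rho_{t(s)},\,-t'(s)\nabla\hat\rho_{t(s)}\big),\qquad J=\pi j.\tag{2}$$
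The particle paths are the integral curves of $j$, and the equation $\partial_t\rho_t=-L\rho_t$ becomes $\operatorname{div}_zJ=0$. We set $\hat w=\hat j/|\hat j|$ where $0<s<S$ and $\hat j\ne0$, and $\hat w=(1,0)$ elsewhere.

> **Algorithm 1** Backward Kolmogorov transport by arc length
>
> **Require:** approximate ratio $\hat\rho$, initial point $x$, horizon $T$, number of steps $N$
>
> 1. Set $h=N^{-3/4}$ and $\varsigma=N^{-1/2}$. Draw $s$ uniformly in $[-2,-1]$ and set $Z=(s,x)$.
> 2. Repeat $N$ times: if the first coordinate of $Z$ is less than $S+3$, replace $Z$ by $Z+h\hat w(Z)+\varsigma\xi$, with a new standard Gaussian vector $\xi\in\mathbb R^{1+d}$.
> 3. Return the spatial component of $Z$.

**Remark 3.1.** The field $\hat w$ has unit length whatever the sign of $\hat\rho$, so that no safeguard is needed. The noise is not compensated by a drift, and it serves only to convert small displacements into small errors in total variation. The Langevin corrector of Chen et al. (2023) plays a similar role.

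## 4 Error analysis

### 4.1 A gradient estimate

**Theorem 4.1 (Gradient estimate).** Let the spectrum have type $(\alpha,n,Q)$. For every $g\in D(L)$ and every positive number $F\ge\|Lg\|_1$,
$$\|\nabla g\|_1\le\frac{QF}{\sqrt\alpha}\Big[C\log\Big(e+\frac{\alpha\|g\|}F\Big)\Big]^{n+1}.\tag{3}$$

In $L^2(\pi)$ the best estimate is $\|\nabla g\|\le\lambda_1^{-1/2}\|Lg\|$. In $L^1(\pi)$ the slow rate $\lambda_1$ is replaced by the fast rate $\alpha$. No bound on the derivatives of $V$ is assumed.

The proof (Appendix B) compares two descriptions of the increment $g(X_t)-g(X_0)$ of the stationary process. When $Lg$ is small the increment is almost a martingale, and the mean of a strictly convex function of it must keep growing. This is the idea behind martingale cotype (Pisier, 1975). On the other hand, the same mean has a spectral expansion, in which the eigenvalues above a level $a$ stop contributing to the growth soon after time $1/a$. Their weight is therefore controlled by the eigenvalues below $a$, and (3) follows by induction over the bands.

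### 4.2 Length of the paths

**Theorem 4.2 (Mean length).** Let the spectrum have type $(\alpha,n,Q)$, and let $\mathcal L_0=\log\big(e(1+\alpha/\lambda_1)\|\rho_0\|\big)$. The mean length of the paths that carry $\mu_0$ to $\pi$ satisfies
$$\int_0^\infty\!\!\int|v_t|\,d\mu_t\,dt\le\frac Q{\sqrt\alpha}\,(C\mathcal L_0)^{n+3}.$$

The relaxation time and the norm of the source both enter through their logarithms. In particular, the bound remains polynomial for a source with $\|\rho_0\|=e^{O(d)}$. The linear dependence on $m$ and one logarithm of $1/\lambda_1$ are necessary (Proposition 5.2).

### 4.3 The number of steps

The first statement holds for any approximation $\hat\rho$ with a spatial gradient, whether or not it has the form (1).

**Proposition 4.3 (Discretisation).** In the units of Section 3, and with derivatives taken in $z=(s,x)$, let
$$A=\int_{-2}^{S+3}\!\!\int\big(|J|+|\nabla J|+|\Delta J|\big)\,dx\,ds,\qquad\mathcal E=\int_0^S\|\hat j(s,\cdot)-j(s,\cdot)\|_1\,ds.$$
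If the initial point has law $\mu_1$, the law $\hat\mu$ of the output of Algorithm 1 satisfies
$$\|\hat\mu-\mu_T\|_{\rm TV}\le C\big(AN^{-1/4}+\mathcal EN^{1/2}\big).$$

No Lipschitz constant of a flow appears. Theorem 4.1 bounds $A$ when it is applied to $\rho_t$, and it bounds $\mathcal E$ when it is applied to $\hat\rho_t-\rho_t$. For the expansion (1) set
$$\mathcal R=\|\rho_0-\hat\rho_0\|_1+\sum_{k=1}^r|\hat c_k|\frac{\|(L-\hat\lambda_k)\hat\varphi_k\|_1}{\hat\lambda_k},\qquad\mathcal M=\|\rho_0\|+\sup_{\operatorname{Re}t>0}\|\hat\rho_t\|.$$
The number $\mathcal R$ consists of the truncation and residual terms in the total variation bound of Xu and Ishikawa (2026). The supremum in $\mathcal M$ is at most $1+\sum_k|\hat c_k|\|\hat\varphi_k\|$.

**Theorem 4.4 (Error bound in $N$ steps).** Let the spectrum have type $(\alpha,n,Q)$, and let $-\beta I\preceq\nabla^2V\preceq\beta I$ with $\beta\ge\alpha$. Let $\beta T\ge e$ and $\mathcal R\le1/N$, and set $\mathcal L=\log(\beta TN\mathcal M)$. If the initial point has law $\nu$, the output of Algorithm 1 satisfies
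$$\|\hat\mu-\mu_T\|_{\rm TV}\le d^2Q\sqrt{\frac\beta\alpha}\;\frac{(C\mathcal L)^{n+5}}{N^{1/4}}+\|\nu-\mu_{1/\beta}\|_{\rm TV}.\tag{4}$$
For $\nu=\mu_0$ the last term is at most $(2I(\mu_0)/\beta)^{1/2}$.

Since $\beta$ is only an upper bound, it can be increased until the last term is small. For fixed $n$, an error $\varepsilon$ is thus reached with $N$ polynomial in $d$, $Q$, $\beta/\alpha$, $I(\mu_0)/\alpha$, $\log(\beta T\mathcal M)$ and $1/\varepsilon$, provided that $\mathcal R\le1/N$. The estimated eigenpairs need not be matched with exact ones, and $\hat\rho$ may change sign.

The hypothesis on $\mathcal R$ requires the retained modes to represent the source. If a short simulation is available, the slow modes do so for every source.

**Corollary 4.5 (Slow modes suffice).** Let the spectrum and the potential be as in Theorem 4.4, and let $\rho_0\in L^2(\pi)$ be any source. Set
$$t_0=\alpha^{-1}\log(N\|\rho_0\|),\qquad T=e/\beta+\lambda_1^{-1}\log(N\|\rho_0\|).$$
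Run the diffusion from $\mu_0$ for the time $t_0+1/\beta$. Then apply Algorithm 1 with the exact eigenpairs for which $\lambda_k<\alpha$ and with $\hat c_k=e^{-\lambda_kt_0}c_k$. The output satisfies
$$\|\hat\mu-\pi\|_{\rm TV}\le d^2Q\sqrt{\frac\beta\alpha}\;\frac{\big[C\log\big(eN(1+\beta/\lambda_1)\|\rho_0\|\big)\big]^{n+5}}{N^{1/4}}.$$

**Remark 4.6 (Required accuracy).** The residuals in $\mathcal R$ are relative to $\hat\lambda_k$. Suppose, for instance, that $(\hat\lambda_k,\hat\varphi_k)$ is a normalised eigenpair for a fitted potential $\hat V$ whose invariant law satisfies $\pi\le2\hat\pi$. Then $(L-\hat\lambda_k)\hat\varphi_k=\nabla(V-\hat V)\cdot\nabla\hat\varphi_k$, and the relative residual is at most $(2/\hat\lambda_k)^{1/2}\|\nabla V-\nabla\hat V\|$. If the squared error of the drift decays like the inverse of the observation time $\Theta$, the relative residual is of order $(\hat\lambda_k\Theta)^{-1/2}$. It is then governed by the number of observed transitions.

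## 5 Examples

**Finitely many wells.** If $\pi$ is a mixture of $m+1$ laws with spectral gaps at least $\alpha$, the min-max principle gives $\lambda_{m+1}\ge\alpha$ (Koehler et al., 2024). The type is $(\alpha,0,m+1)$, whatever the weights and the separation of the components. Corollary 4.5 then uses at most $m$ eigenpairs.

**Products with several time scales.** Let $V=\sum_iU(x_i)+W(x)$, where the one-dimensional operator of $U$ has eigenvalues $0<\omega_1\le\omega_2\le\cdots$ and $W$ has oscillation $\gamma$. For $W=0$, a nonzero eigenvalue is either at least $\omega_{n+1}$ or lies in $[\omega_i,d\omega_i]$ for some $i\le n$. By the min-max principle, $W$ changes each eigenvalue by a factor of at most $e^\gamma$. The type is therefore $\big(e^{-\gamma}\omega_{n+1},n,(e^{2\gamma}d)^n\big)$, although there can be $(n+1)^d$ wells and the ratios of the $\omega_i$ can be exponentially large.

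**Coupled double wells.** The oscillation of the coupling may also be proportional to $d$, as it is for nearest-neighbour interactions.

**Proposition 5.1.** On $(\mathbb R/\mathbb Z)^d$ let $V=\sum_iU(x_i)+W(x)$, where $e^{-U}$ is unimodal on $[0,\frac12]$ and on $[\frac12,1]$. Suppose that for every $i$
$$\|\partial_iW\|_\infty\le1,\qquad\sum_{l\ne i}\|\partial_i\partial_lW\|_\infty\le1.$$
Let $\omega$ be the spectral gap of the one-dimensional operator of $U$. Then $\lambda_1\ge\omega/3$, and every eigenvalue in $(0,1)$ lies in $[\omega/3,2d\omega]$. In particular, the spectrum has type $(1,1,6d)$.

If $H$ is the oscillation of $U$, comparison with the flat circle gives $\omega\ge e^{-H}$. The mean length in Theorem 4.2 is then at most $Cd(1+H+\log\|\rho_0\|)^4$, for a system with $2^d$ wells.

**A lower bound.** The mean length of any flow from $\mu_0$ to $\pi$ is at least the Wasserstein distance $W_1(\mu_0,\pi)$.

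**Proposition 5.2.** For $m\ge2$ and $H\ge1$ there are a potential on a circle, with spectrum of type $(\frac1{30},0,m+1)$, and a source with $\rho_0\le2$, such that
$$\log(1/\lambda_1)\le C(H+\log m),\qquad W_1(\mu_0,\pi)\ge(m+1)H/8.$$

## 6 Concluding remarks

The transport associated with a metastable diffusion lasts exponentially long, but its paths are short. Their length is controlled by the time scales of the slow spectrum, even when the number of wells is exponential. Following the paths by arc length makes BKT a sampler with polynomially many steps, whose bound is stable under errors in the eigenpairs.

We have not optimised the exponents in (4), and we make no claim that Algorithm 1 is the best integrator in practice. Theorem 4.4 assumes a bounded Hessian, whereas Theorems 4.1 and 4.2 do not, and it does not cover coefficients computed from the transported particles. The main remaining question is whether an estimator that fits no drift attains an inverse polynomial value of $\mathcal R$ from polynomially many observed transitions.

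## A Assumptions and preliminary results

The assumptions are those of Section 2. We use the following standard facts (Bakry et al., 2014, Chapters 3 and 5). The diffusion does not explode, and $\rho_t$ is smooth and positive for $t>0$. The space $C_c^\infty$ is a core for $L$, so that a smooth $u\in L^2(\pi)$ with $-\Delta u+\nabla V\cdot\nabla u\in L^2(\pi)$ belongs to $D(L)$. Finally,
$$\int_0^\infty I(\mu_t)\,dt\le\int\rho_0\log\rho_0\,d\pi\le2\log\|\rho_0\|.\tag{5}$$

Let $\gamma_\varsigma$ be the centred Gaussian law with covariance $\varsigma^2I$. If a vector-valued function $q$ is Lebesgue integrable and $\Delta q$ is a finite measure, the heat equation gives
$$\int|\gamma_\varsigma*q-q|\le\frac{\varsigma^2}2\int|\Delta q|.\tag{6}$$

**Lemma A.1 (Derivatives in time).** Let $t\mapsto u_t\in L^2(\pi)$ be holomorphic on $\operatorname{Re}t>0$, with $\|u_t\|\le M$ there and $\|u_t\|_1\le B$ for real $t>0$. Then
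$$t^i\|\partial_t^iu_t\|_1\le CB\log^i(e+M/B),\qquad t>0,\quad0\le i\le3.$$

*Proof.* Fix $t>0$ and a function $\psi$ with $|\psi|\le1$. The function $f(y)=\int\psi\,u_{t(1+y/2)}\,d\pi$ is holomorphic and bounded by $M$ on $|y|<2$, and it is bounded by $B$ on $[-1,1]$. Its Taylor coefficient of order $k$ is at most $M2^{-k}$. Hence its Taylor polynomial $p$ of degree $l=3+\lceil\log_2(1+M/B)\rceil$ satisfies $|p|\le2B$ on $[-1,1]$. Bernstein's inequality for polynomials, applied on nested intervals, gives $|f^{(i)}(0)|=|p^{(i)}(0)|\le Cl^iB$. Take the supremum over $\psi$. ∎

**Lemma A.2 (Derivatives in space).** Let $-I\preceq\nabla^2V\preceq I$, and let $u$ be a smooth vector-valued function with components in $D(L)$. Suppose that
$$\|u\|_1+\|Lu\|_1\le B,\qquad\|u\|+\|Lu\|\le Be^\ell,\qquad\ell\ge1.$$
Then $q=\pi u$ satisfies $\int(|\nabla q|+|\Delta q|)\,dx\le Cd^2\ell B$.

*Proof.* We first recall that $\nabla V$ is sub-Gaussian under $\pi$ (see Altschuler and Chewi, 2024). Integrating $e^{-V(x+y)}\ge e^{-V(x)-y\cdot\nabla V(x)-|y|^2/2}$ in $x$ gives $\int e^{-y\cdot\nabla V}d\pi\le e^{|y|^2/2}$. Averaging over $y\sim N(0,I/2)$ gives $\int e^{|\nabla V|^2/4}d\pi\le2^{d/2}$.

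We have $\nabla q=\pi\nabla u-q\otimes\nabla V$ and $\|\nabla u\|^2\le\|u\|\|Lu\|$. Hence $\int|\nabla q|\,dx$ is finite, and for $K\ge1$
$$\int_{|\nabla V|>K}|\nabla V||\nabla q|\,dx\le2Be^\ell\Big(\int_{|\nabla V|>K}|\nabla V|^4d\pi\Big)^{1/2}\le CB\,2^{d/4}e^{\ell-K^2/16}.$$
The right side is at most $B$ for $K^2=C(d+\ell)$. The identity $\Delta q=-\pi Lu-(\nabla V\cdot\nabla)q-q\Delta V$ then gives
$$\int|\Delta q|\,dx\le(d+2)B+K\int|\nabla q|\,dx.$$

Next, $q=e^{\tau\Delta}q-\int_0^\tau e^{t\Delta}\Delta q\,dt$, and the gradient of the Euclidean heat kernel at time $t$ has integral norm at most $(d/2t)^{1/2}$. Optimising over $\tau$ gives
$$\int|\nabla q|\,dx\le2\Big(dB\int|\Delta q|\,dx\Big)^{1/2}.$$
The last two displays imply $\int|\Delta q|\,dx\le CdK^2B$ and $\int|\nabla q|\,dx\le CdKB$. ∎

## B Proof of the gradient estimate and of the length bound

### B.1 Spectral weights of the level sets

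Fix $g\in D(L)$, let $X$ be the stationary diffusion, and set $Y_t=g(X_t)-g(X_0)$. For $k\ge1$ define
$$G_k(y)=\int_{\{g>y\}}\varphi_k\,d\pi,\qquad\sigma_k=2\int_{\mathbb R}G_k(y)^2\,dy.$$
With $\delta_t(y)=\mathbf 1_{\{g(X_t)>y\}}-\mathbf 1_{\{g(X_0)>y\}}$, reversibility gives
$$\mathbb E\,\delta_t(y)\delta_t(y')=2\sum_{k\ge1}(1-e^{-\lambda_kt})G_k(y)G_k(y').\tag{7}$$
Since $|Y_t|=\int\delta_t(y)^2dy$, it follows that
$$D(t):=\mathbb E|Y_t|=\sum_{k\ge1}(1-e^{-\lambda_kt})\sigma_k,\qquad\sum_{k\ge1}\sigma_k\le2\|g\|.\tag{8}$$

The first lemma treats an eigenvalue outside the bands. It tests the equation against bounded functions of $g$, as in the theory of elliptic equations with integrable data (Boccardo and Gallouët, 1989).

**Lemma B.1.** For every $k\ge1$, $\lambda_k\sigma_k\le\|Lg\|_1$.

*Proof.* Let $\zeta\in C_c(\mathbb R)$ with $\int\zeta^2=1$, and set $f_1(y)=\int_{-\infty}^y\zeta$ and $f_2(y)=\int_{-\infty}^y\zeta^2-\frac12$. Then
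$$\int\zeta(g)^2|\nabla g|^2d\pi=\int f_2(g)\,Lg\,d\pi\le\tfrac12\|Lg\|_1.$$
Therefore
$$\lambda_k\int\zeta G_k\,dy=\int f_1(g)\,L\varphi_k\,d\pi=\int\zeta(g)\nabla g\cdot\nabla\varphi_k\,d\pi\le\big(\tfrac12\lambda_k\|Lg\|_1\big)^{1/2}.$$
Take the supremum over $\zeta$ and square. ∎

The second lemma is the central step.

**Lemma B.2.** Let $a>0$ and let $F>0$ satisfy $F\ge\|Lg\|_1+\sum_{0<\lambda_k<a}\lambda_k\sigma_k$. Then
$$a\sum_{\lambda_k\ge a}\sigma_k+\sqrt a\,\|\nabla g\|_1\le CF\log\Big(e+\frac{a\|g\|}F\Big).$$

*Proof.* Rescaling space and multiplying $g$ by a constant, we may assume that $a=F=1$. Set $K=e+\|g\|^2$ and $\ell=\log K\ge1$. It suffices to bound the left side by $C\ell$. Splitting (8) at $\lambda_k=1$ gives
$$\sum_{\lambda_k\ge1}\sigma_k\le2D(1),\qquad D(t)\le t+2D(1),\qquad D(\ell+1)-D(\ell)\le1+2\|g\|e^{-\ell}\le2.\tag{9}$$

*Step 1: a convex function whose mean grows slowly.* Let $\Psi(0)=\Psi'(0)=0$ and
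$$\Psi''(y)=\kappa(y):=\frac1{1+|y|}-\frac1{K+|y|}.$$
The function $\kappa$ is positive, even and decreasing in $|y|$, and
$$\int_{\mathbb R}\kappa=2\ell,\qquad|\Psi'|\le\ell,\qquad\frac1{\kappa(y)}\le2\Big(1+2|y|+\frac{y^2}K\Big).\tag{10}$$
Up to its sign, $\delta_t$ is the indicator of an interval of length $|Y_t|$. Hence
$$\Psi(Y_t)=\tfrac12\iint\kappa(y-y')\,\delta_t(y)\delta_t(y')\,dy\,dy'.$$
By (7),
$$E(t):=\mathbb E\Psi(Y_t)=\sum_{k\ge1}(1-e^{-\lambda_kt})\int G_k\,(\kappa*G_k)\,dy.$$
Young's inequality gives $\int|G_k|\,(\kappa*|G_k|)\,dy\le\ell\sigma_k$, which also justifies the exchange of sum and integrals. Comparison with (8) and (9) yields
$$E(\ell+1)-E(\ell)\le\ell\big(D(\ell+1)-D(\ell)\big)\le2\ell.\tag{11}$$

*Step 2: the increment over a unit time.* Let $Z=Y_{\ell+1}-Y_\ell$, which has the law of $Y_1$. By Taylor's formula,
$$\Psi(Y_{\ell+1})-\Psi(Y_\ell)\ge\Psi'(Y_\ell)Z+\tfrac12\kappa(|Y_\ell|+|Z|)Z^2.$$
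By the Markov property,
$$|\mathbb E\,\Psi'(Y_\ell)Z|=|\mathbb E\,\Psi'(Y_\ell)(P_1g-g)(X_\ell)|\le\ell\|P_1g-g\|_1\le\ell\|Lg\|_1\le\ell.$$
With (11) this gives $\mathbb E[\kappa(|Y_\ell|+|Z|)Z^2]\le6\ell$. Since $\mathbb EY_t^2\le2\|g\|^2\le2K$ for all $t$, (9) and (10) give
$$\mathbb E\frac1{\kappa(|Y_\ell|+|Z|)}\le2\big(9+2D(\ell)+2D(1)\big)\le22\ell+12D(1).$$
The Cauchy-Schwarz inequality now yields $D(1)^2\le6\ell\,(22\ell+12D(1))$, so that $D(1)\le74\ell$. By (9), $\sum_{\lambda_k\ge1}\sigma_k\le C\ell$. By (9) and (10), we also have $\mathbb E[1/\kappa(Y_t)]\le C\ell$ for $t\le\ell+1$.

*Step 3: the gradient.* Itô's formula gives
$$E(\ell+1)-E(\ell)=\int_\ell^{\ell+1}\mathbb E\big[\kappa(Y_t)|\nabla g(X_t)|^2-\Psi'(Y_t)Lg(X_t)\big]dt.$$
For fixed $\Psi$ this holds for $g\in C_c^\infty$. It extends to $D(L)$ by approximation in the graph norm, because $\Psi'$ and $\kappa$ are bounded and continuous. By (10) and (11), there is $t\in[\ell,\ell+1]$ with $\mathbb E[\kappa(Y_t)|\nabla g(X_t)|^2]\le3\ell$. For this $t$,
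$$\|\nabla g\|_1^2\le\mathbb E\big[\kappa(Y_t)|\nabla g(X_t)|^2\big]\;\mathbb E\frac1{\kappa(Y_t)}\le C\ell^2.\qquad∎$$

### B.2 Proof of Theorem 4.1

Let $\ell=\log(e+\alpha\|g\|/F)$ and $a_{n+1}=\alpha$. For $0\le i\le n$, let $\Sigma_i$ be $(m+1)F$ plus the sum of $\lambda_k\sigma_k$ over the eigenvalues in the union of the first $i$ bands. A nonzero eigenvalue below $a_{i+1}$ lies in this union or is one of the at most $m$ exceptions. By Lemma B.1,
$$\|Lg\|_1+\sum_{0<\lambda_k<a_{i+1}}\lambda_k\sigma_k\le\Sigma_i.$$
Lemma B.2 therefore applies with $a=a_{i+1}$ and with $\Sigma_i$ in place of $F$. Its logarithm is at most $\ell$, because $a_{i+1}\le\alpha$ and $\Sigma_i\ge F$. For $i<n$ it gives
$$\Sigma_{i+1}\le\Sigma_i+b_{i+1}\sum_{\lambda_k\ge a_{i+1}}\sigma_k\le C\ell\,\frac{b_{i+1}}{a_{i+1}}\,\Sigma_i.$$
Thus $\Sigma_n\le(C\ell)^nQF$. For $i=n$ the lemma gives $\sqrt\alpha\,\|\nabla g\|_1\le C\ell\,\Sigma_n$. ∎

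### B.3 Proof of Theorem 4.2

The mean length equals $\int_0^\infty\|\nabla\rho_t\|_1dt$. Let $T_0=\mathcal L_0/\lambda_1$.

Since $\|\nabla\rho_t\|_1^2\le I(\mu_t)$, the interval $[0,1/\alpha]$ contributes at most $(2\mathcal L_0/\alpha)^{1/2}$, by (5).

For $t\ge T_0$ the spectral theorem gives $\|\nabla\rho_t\|\le\lambda_1^{1/2}e^{-\lambda_1t}\|\rho_0\|$. These times contribute at most $\lambda_1^{-1/2}e^{-\mathcal L_0}\|\rho_0\|\le\alpha^{-1/2}$.

For $1/\alpha\le t\le T_0$, Lemma A.1 with $B=1$ gives $\|L\rho_t\|_1\le C\mathcal L_0/t$. Theorem 4.1 with $F=C\mathcal L_0/t$ then gives $\|\nabla\rho_t\|_1\le Q\alpha^{-1/2}(C\mathcal L_0)^{n+2}/t$. Integrate and use $\log(\alpha T_0)\le2\mathcal L_0$. ∎

## C Proof of the error bound and of its corollary

### C.1 Proof of Proposition 4.3

We may assume that $A$ and $\mathcal E$ are finite, and we note that $A\ge1$. Let $\mathsf K$ be the transition kernel of one iteration of Algorithm 1. It fixes the points with $s\ge S+3$. Let
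$$\nu_-=\mathrm{Unif}[-2,-1]\otimes\mu_1,\qquad\nu_+=\mathrm{Unif}[S+1,S+2]\otimes\mu_T.$$
Let $\theta(s)$ be the piecewise linear function that equals $1$ on $[-1,S+1]$ and $0$ outside $[-2,S+2]$. Let $\mathfrak m$ be the measure with density $\theta|J|$, whose mass is at most $A$. Outside the strip $0<s<S$, $|J|$ equals $\pi\rho_1$ or $\pi\rho_T$, so that $\theta'|J|$ is the density of $\nu_--\nu_+$.

We first show that $\mathfrak m$ is almost stationary for the chain with source $\nu_-$ and sink $\nu_+$:
$$\big\|\mathfrak m\mathsf K-\mathfrak m+h(\nu_--\nu_+)\big\|_{\rm TV}\le h\eta,\qquad\eta:=C\big(AN^{-1/4}+\mathcal EN^{1/2}\big).\tag{12}$$

*Step 1: the exact flow.* Since $\rho>0$, the unit field $w=J/|J|$ is $C^1$ and has a global flow $\Phi_\tau$. This flow preserves $|J|\,dz$, because $\operatorname{div}(|J|w)=0$. It has unit speed, and $w=(1,0)$ outside the strip. As $h\le1$, the image $\mathfrak m_h$ of $\mathfrak m$ under $\Phi_h$ has density $\theta(s-h)|J|$. The measure $\theta''$ has total variation $4$, and so
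$$\|\mathfrak m_h-\mathfrak m+h(\nu_--\nu_+)\|_{\rm TV}\le2h^2.$$

*Step 2: the Euler step.* In the strip we have $|\hat w-w|\le2|\hat j-j|/|j|$ and $|(w\cdot\nabla)w|\le|\nabla J|/|J|$, and both left sides vanish outside it. Taylor's formula along the flow and the invariance of $|J|\,dz$ give
$$\int|z+h\hat w(z)-\Phi_h(z)|\,d\mathfrak m(z)\le2h\mathcal E+\tfrac12h^2A.$$
Two translates of $\gamma_\varsigma$ whose centres are at distance $\delta$ differ by at most $\delta/\varsigma$ in total variation. Since $\mathfrak m$ is supported in $\{s<S+3\}$,
$$\|\mathfrak m\mathsf K-\gamma_\varsigma*\mathfrak m_h\|_{\rm TV}\le(2h\mathcal E+h^2A)/\varsigma.$$

*Step 3: the noise.* Let $q=\theta(s-h)J$, so that $\mathfrak m_h$ has density $|q|$. The functions $|q|$ and $\gamma_\varsigma*|q|$ have equal integrals, and $\gamma_\varsigma*|q|\ge|\gamma_\varsigma*q|$. By (6),
$$\|\gamma_\varsigma*\mathfrak m_h-\mathfrak m_h\|_{\rm TV}=2\int\big(|q|-\gamma_\varsigma*|q|\big)_+\le2\int|q-\gamma_\varsigma*q|\le\varsigma^2(A+4).$$
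In the last inequality we used that $\partial_sJ=0$ where $\theta'(s-h)\ne0$. The three steps give (12), since $h/\varsigma=\varsigma^2/h=N^{-1/4}$.

*Step 4: from the source to the sink.* Let $B$ be a Borel set and let $f$ be the indicator of $\{s\ge S+3,\ x\in B\}$. The functions $\mathsf K^lf$ take values in $[0,1]$ and increase with $l$. Test (12) against them and sum over $0\le l<N$. The terms containing $\mathfrak m$ telescope, and we obtain
$$\nu_-\mathsf K^Nf\ge\frac1N\sum_{l<N}\nu_-\mathsf K^lf\ge\frac1N\sum_{l<N}\nu_+\mathsf K^lf-\frac A{Nh}-\eta.$$

Start the chain from $\nu_+$, and let $l_0=\lceil3/h\rceil$. By Kolmogorov's inequality, with probability at least $1-l_0\varsigma^2$ the first $l_0$ partial sums of the noise in the variable $s$ lie in $(-1,1)$. On this event the chain stays in $\{s>S\}$, where $\hat w=(1,0)$, and it stops after some number $l'\le l_0$ of steps. Conditionally on the initial value of $s$ and on the noise in $s$, its final position then has law $\gamma_{\varsigma\sqrt{l'}}*\mu_T$. By (6), this law is within $l_0\varsigma^2A$ of $\mu_T$. Hence
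$$\nu_+\mathsf K^lf\ge\mu_T(B)-l_0\varsigma^2(1+A),\qquad l\ge l_0.$$

The numbers $l_0/N$, $l_0\varsigma^2$ and $1/(Nh)$ are at most $4N^{-1/4}$. Therefore $\hat\mu(B)\ge\nu_-\mathsf K^Nf\ge\mu_T(B)-C\eta$ for every $B$, which proves the proposition. ∎

### C.2 Proof of Theorem 4.4

The quantities in (4) are invariant under the change of units, so we take $\beta=1$ and $\alpha\le1$. By Theorem 4.1 there is a number $\Gamma=Q\alpha^{-1/2}(C\mathcal L)^{n+1}\ge1$ such that
$$\|\nabla g\|_1\le\Gamma\max\Big\{\|Lg\|_1,\frac1{NT}\Big\}\qquad\text{for }g\in D(L)\text{ with }\|g\|\le\mathcal M.\tag{13}$$

*The bound on $A$.* Lemma A.1 gives $\|(tL)^i\rho_t\|_1\le C\mathcal L^i$ for $i\le3$. For $i\le2$ we have $\|(tL)^i\rho_t\|\le\|\rho_0\|$, and (13) gives
$$t\,\|\nabla(tL)^i\rho_t\|_1\le C\Gamma\mathcal L^{i+1},\qquad1\le t\le T.\tag{14}$$
The clock $t(s)$ is $C^2$ with a Lipschitz second derivative. Since $S\ge1$, its first three derivatives are bounded by $Ct(s)$. Differentiating (2) and using (14) therefore gives, for almost every $s$,
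$$\|j\|_1+\|\partial_sj\|_1+\|\partial_s^2j\|_1\le C\Gamma\mathcal L^3.$$

For the derivatives in $x$ we use the commutation relation $L\nabla\rho_t=\nabla L\rho_t-\nabla^2V\,\nabla\rho_t$. It shows that the components of $j(s,\cdot)$ lie in $D(L)$. With (14) and the spectral theorem it also gives
$$\|j\|_1+\|Lj\|_1\le C\Gamma\mathcal L^2,\qquad\|j\|+\|Lj\|\le CT\|\rho_0\|\le Ce^{\mathcal L}.$$
By Lemma A.2, $\int(|\nabla_xJ|+|\Delta_xJ|)\,dx\le Cd^2\Gamma\mathcal L^3$. Since $S+5\le6\mathcal L$, we conclude that $A\le Cd^2\Gamma\mathcal L^4$.

*The bound on $\mathcal E$.* Let $e_t=\hat\rho_t-\rho_t$ and $R_t=\sum_ke^{-\hat\lambda_kt}\hat c_k(L-\hat\lambda_k)\hat\varphi_k$. Then $\partial_te_t=-Le_t+R_t$. Duhamel's formula and the contractivity of $P_t$ in $L^1(\pi)$ give
$$\|e_t\|_1\le\|e_0\|_1+\int_0^\infty\|R_u\|_1\,du\le\mathcal R\le1/N.$$
Moreover $t\|R_t\|_1\le\mathcal R$, because $ye^{-y}\le1$. Lemma A.1 with $B=1/N$ and $M=\mathcal M$ gives $t\|\partial_te_t\|_1\le C\mathcal L/N$. Hence $t\|Le_t\|_1\le C\mathcal L/N$, and (13) yields $t\|\nabla e_t\|_1\le C\Gamma\mathcal L/N$ for $1\le t\le T$. It follows that $\mathcal E\le C\Gamma\mathcal L^2/N$.

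*Conclusion.* Proposition 4.3 now gives (4) for $\nu=\mu_1$. The general case follows because a Markov kernel contracts the total variation. For the last assertion, Jensen's inequality gives $\sqrt{\rho_t}\ge P_t\sqrt{\rho_0}$, so that
$$\int\sqrt{\rho_0\rho_t}\,d\pi\ge\int\sqrt{\rho_0}\,P_t\sqrt{\rho_0}\,d\pi\ge1-tI(\mu_0)/4.$$
Therefore $\|\rho_t-\rho_0\|_1\le2\|\sqrt{\rho_t}-\sqrt{\rho_0}\|\le(2tI(\mu_0))^{1/2}$. ∎

### C.3 Proof of Corollary 4.5

Apply Theorem 4.4 with the source $\mu_{t_0}$. The residuals vanish, so that $\mathcal R\le e^{-\alpha t_0}\|\rho_0\|=1/N$. We have $\mathcal M\le2\|\rho_0\|$, and the last term of (4) is zero. Finally, $\|\mu_{t_0+T}-\pi\|_{\rm TV}\le e^{-\lambda_1T}\|\rho_0\|\le1/N$. ∎

## D Proofs for the examples

*Proof of Proposition 5.1.* The oscillation of $W$ in a single coordinate is at most $\frac12$. Rayleigh quotients for the conditional law of $x_i$ are therefore within a factor $e^{1/2}$ of those for $e^{-U}$. We prove three bounds.

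(i) $\lambda_{2^d-1}\le2d\omega$. Let $\psi$ be an eigenfunction for $U$ with eigenvalue $\omega$. The products $\prod_{i\in\mathcal I}\psi(x_i)$, $\mathcal I\subset\{1,\dots,d\}$, span a space of dimension $2^d$. A function $f$ in this space is affine in $\psi(x_i)$ when the other coordinates are fixed. Hence $\|\partial_if\|^2\le e^{1/2}\omega\|f\|^2$, and the min-max principle applies.

(ii) $\lambda_{2^d}\ge1$. Let $p$ be a unimodal density on an interval of length $\frac12$, with mode $x_*$. The Cauchy-Schwarz inequality gives $\int(f-f(x_*))^2p\le\frac14\int f'^2p$, so that the spectral gap of $p$ is at least $4$.

Consider one of the $2^d$ cubes formed by the half circles, and write $L=\sum_iL_i$ with $L_i=-\partial_i^2+\partial_iV\partial_i$. We follow the argument of Helffer, as presented by Ledoux (2001). Cosine polynomials form a core for the Neumann operator on the cube. For such a function $f$, integration by parts on the cube gives
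$$\int(Lf)^2d\pi=\sum_i\int(L_if)^2d\pi+\sum_{i\ne l}\int\big[(\partial_i\partial_lf)^2+\partial_i\partial_lW\,\partial_if\,\partial_lf\big]d\pi\ge(4e^{-1/2}-1)\int|\nabla f|^2d\pi.$$
Each cube thus has Neumann gap at least $1$, and the claim follows by Neumann bracketing.

(iii) $\lambda_1\ge\omega/3$. Let $c_{il}$ be the largest change in the conditional probability of a set of values of $x_i$ when only $x_l$ is changed, with $c_{ii}=0$. Wu (2006) proved that if the matrix $(c_{il})$ has spectral radius $c<1$, then
$$(1-c)\operatorname{Var}_\pi f\le\sum_i\mathbb E_\pi\operatorname{Var}_if,$$
where $\operatorname{Var}_i$ is the conditional variance in $x_i$. Changing $x_l$ alters the conditional potential by a function of oscillation at most $\frac14\|\partial_i\partial_lW\|_\infty$, and this number bounds $c_{il}$. Thus $c\le\frac14$. Since $\mathbb E_\pi\operatorname{Var}_if\le e^{1/2}\omega^{-1}\|\partial_if\|^2$, we obtain $\lambda_1\ge\frac34e^{-1/2}\omega\ge\omega/3$. ∎

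*Proof of Proposition 5.2.* On the circle of length $2(m+1)H$, let $V$ be smooth and $2H$-periodic, and let it differ by at most $1$ from $\operatorname{dist}(x,2H\mathbb Z)$, up to the normalising constant.

Integration by parts gives $\int_0^H(f-f(0))^2e^{-x}dx\le4\int_0^Hf'^2e^{-x}dx$. Each of the $m+1$ wells therefore has Neumann gap at least $e^{-2}/4$, and $\lambda_{m+1}\ge\frac1{30}$. Comparison with the flat circle gives $\lambda_1\ge e^{-H-2}((m+1)H)^{-2}$.

Let $g$ be the first cosine mode of the circle, with amplitude $1$. Since $V$ has $m+1\ge3$ periods, $\int g\,d\pi=0$ and $\int g^2d\pi=\frac12$. The Lipschitz constant of $g$ is at most $4/((m+1)H)$. For $\rho_0=1+g$ we have $\int g\,d(\mu_0-\pi)=\frac12$, and hence $W_1(\mu_0,\pi)\ge(m+1)H/8$. ∎
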